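\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{mathtools,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\tp}{{\scriptscriptstyle\mathsf{T}}}
\newcommand{\F}{{\scriptscriptstyle\mathsf{F}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\pw}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\sens}{sens}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[A threshold at $p=2$]{Unconstrained generalized matrix nearness in Schatten norms: a threshold at $p=2$}
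\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The unconstrained generalized matrix nearness problem asks for an $X$ that minimizes $\nm{A-BXC}$. In the Schatten $p$-norm it has classical solutions for $p=2$ and $p=\infty$. We show that the remaining exponents split at $p=2$. For $2<p<\infty$, we give an iteration with four singular value decompositions per step that contracts the optimality gap by a factor $1-(48p)^{-2}$, whatever the starting point, dimensions, ranks, and condition numbers. For $1\le p<2$, we prove two lower bounds. The first concerns computations made of matrix sums, products, transposes, and Lipschitz functions of singular values. To reach relative accuracy $\eps$ on certain well-scaled instances of large dimension, such a computation with $\ell$ steps, and with norms and Lipschitz constants at most $\Lambda$, needs $\ell\log\Lambda\ge\eps^{-c}$ for some $c=c(p)>0$. The second concerns arbitrary algorithms. A cost of $n^\alpha\operatorname{polylog}(1/\eps)$ operations on $n\times n$ data, with $\alpha<4$, would yield a subquadratic solver for all polynomially conditioned sparse linear systems. Under a product constraint $FXG=H$, both lower bounds hold for every finite $p\ne2$.
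\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This article takes up a question left open by Wang, Li, and Lim \cite{WLL}, who studied generalized matrix nearness problems in the Schatten $p$-norm $\nm{\,\cdot\,}_p$. The two convex problems in their matrix recovery experiments are the \emph{unconstrained problem}
\begin{equation}\label{eq:U}
\min_X\;\nm{A-BXC}_p
\end{equation}
and the \emph{product constrained problem}
\begin{equation}\label{eq:P}
\min_{FXG=H}\nm{A-BXC}_p .
\end{equation}
After orthogonal changes of coordinates, \eqref{eq:U} asks for the corner $Y$ that minimizes the norm of
\[
\begin{bmatrix}Y&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
\]
For $p=2$ the answer is $Y=0$, i.e., $X=B^\dagger AC^\dagger$ \cite{Penrose}. For $p=\infty$ it was found by Parrott \cite{Parrott} and by Davis, Kahan, and Weinberger \cite{DKW}. The minimizer varies with $p$ \cite[Section~4]{WLL}, and we know of no closed form for any other exponent.

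For $p=2$, Li and Lim \cite{LL} treated \eqref{eq:P} and many other constraints, either in closed form or by an iteration that converges linearly when $B$ and $C$ have full rank. The iteration in \cite{WLL} covers every $p$ and still uses only numerical linear algebra, but it comes with no linear rate. Its authors attribute this to the lack of strong convexity when $p\ne2$.

We ask whether some other iteration can come close to a closed form, by reaching relative accuracy $\eps$ with $O(\log(1/\eps))$ matrix decompositions, where the constant depends on $p$ alone. We call this a \emph{uniform linear rate}. For \eqref{eq:U}, the answer depends on which side of $2$ the exponent lies. The three parts of the answer are described below.

\subsection{Linearly convergent algorithm}

For $2<p<\infty$, Algorithm~\ref{alg:main} solves \eqref{eq:U} at a uniform linear rate. Theorem~\ref{thm:conv} shows that each step multiplies the gap in $\nm{A-BXC}_p^p$ by at most $1-(48p)^{-2}$, with no assumption on $A$, $B$, $C$, or the starting point. If a singular value decomposition is counted as $O(n^3)$ operations, the cost on $n\times n$ data is $O(n^3\log(1/\eps))$ for fixed $p$.

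The closest earlier method is the iterative refinement of Adil, Kyng, Peng, and Sachdeva \cite{AKPS} for regression in vector $p$-norms. They bound the first-order Taylor remainder above and below by a quadratic form plus a $p$th power, and minimize this model approximately by an inner iteration whose length grows with the dimension. We follow their outline, which is also related to relative smoothness \cite{LFN}. Lemma~\ref{lem:rem} is a matrix version of their estimate, with the same three terms as the noncommutative Rosenthal inequality \cite{JX}. The main new point is that for \eqref{eq:U} no inner iteration is needed. The model sees the current residual only through two positive semidefinite matrices. There is a second matrix that produces the same two, and at that matrix the restriction to a corner can be dropped. What remains is solved by one singular value decomposition.

\subsection{Nonexistence of a uniform linear rate}

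In Section~\ref{sec:rate} we define \emph{spectral programs}. They are built from sums, products, and transposes of block matrices, and from Lipschitz functions of singular values, with all scalar computations free. A program has a length $\ell$ and a range $\Lambda$, which bounds its norms and Lipschitz constants. For instances of \eqref{eq:U} that are well scaled in the sense of Section~\ref{sec:conv}, and for small $\eps$, the worst-case cost of accuracy $\eps$ satisfies
\[
\ell\log\Lambda=O\bigl(\log^2(1/\eps)\bigr)\quad\text{if }2\le p<\infty,
\qquad
\ell\log\Lambda\ge\eps^{-c}\quad\text{if }1\le p<2,
\]
where $c=c(p)>0$. These are Proposition~\ref{prop:upper} and Theorem~\ref{thm:lower}. The lower bound uses no complexity hypothesis, and for \eqref{eq:P} it holds at every finite $p\ne2$. It does not exclude a linear rate that depends on the instance or on the dimension. Like Morgenstern's bound for the Fourier transform \cite{Morgenstern}, it rests on a quantity that each bounded step can increase by only a bounded factor.

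\subsection{Reduction from sparse linear systems}

Section~\ref{sec:sparse} addresses arbitrary algorithms and allows dependence on the dimension. Consider \eqref{eq:U} with $1\le p<2$, or \eqref{eq:P} with finite $p\ne2$. By Theorem~\ref{thm:sparse}, an algorithm that takes $n^\alpha\operatorname{polylog}(1/\eps)$ operations, $\alpha\ge2$, would solve every polynomially conditioned linear system with $N$ nonzero coefficients, to inverse polynomial accuracy, in $N^{\alpha/2+o(1)}$ operations. A counterpart of Algorithm~\ref{alg:main} for the nuclear norm would thus give $N^{3/2+o(1)}$. The best exponent we know for such systems is $2$, attained by conjugate gradients in exact arithmetic \cite{HS} and recently in bit complexity by Kelner \cite{Kelner}. Reductions from general to structured linear systems were developed by Kyng and Zhang \cite{KZ}, and the hardness of sparse systems is studied in \cite{BV}.

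Both lower bounds come from one construction, given in Section~\ref{sec:sim}. It makes a nearness problem with a single term $BXC$ solve a matrix equation with any number of terms. For background on such equations, see \cite{Simoncini}.

\section{Conventions and notations}\label{sec:conv}

All matrices are real and $\langle M,N\rangle=\tr(M^\tp N)$. The nuclear, Frobenius, and spectral norms are $\nm{\,\cdot\,}_1$, $\nm{\,\cdot\,}_\F$, and $\nm{\,\cdot\,}_\infty$. Semicolons stack blocks vertically. If $M=U\Sigma V^\tp$ is a singular value decomposition and $g:[0,\infty)\to\R$ has $g(0)=0$, we write $g(M)=Ug(\Sigma)V^\tp$. For $g(x)=x^\alpha$ with $\alpha>0$ we write $M\pw{\alpha}$. Implied constants depend only on $p$.

The minimum in \eqref{eq:U} or \eqref{eq:P} is denoted by $\opt$. It is attained because the feasible residuals $A-BXC$ form an affine subspace, assumed nonempty. For $0<\eps\le\frac12$, an \emph{$\eps$-solution} is a feasible $X$ with $\nm{A-BXC}_p\le(1+\eps)\opt$. An instance has \emph{order} $n$ if all its data matrices are $n\times n$, which can be arranged by padding with zeros. It is \emph{$\eps$-scaled} if $\opt\ge\eps n^{1/p}$, and if the data matrices and the pseudoinverses of $B,C$ (and of $F,G$ when present) have spectral norm at most $1/\eps$.

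We use three published inequalities, all with constants independent of the dimensions.
\begin{enumerate}[\upshape(a)]
\item For $p\ge2$, the Clarkson--McCarthy inequality \cite{McCarthy} states that
\begin{equation}\label{eq:CM}
\nm{M+N}_p^p+\nm{M-N}_p^p\ge2\nm{M}_p^p+2\nm{N}_p^p .
\end{equation}
\item There is an absolute constant $c_0\ge2$ such that every $\Lambda$-Lipschitz $g$ satisfies \cite{PS}
\begin{equation}\label{eq:PS}
\nm{g(M)-g(N)}_{4/3}\le c_0\Lambda\nm{M-N}_{4/3}.
\end{equation}
\item If $0<\theta<1$ and $|g(x)-g(y)|\le\Lambda|x-y|^\theta$ for all $x,y$, then \cite{AP}
\begin{equation}\label{eq:AP}
\nm{g(M)-g(N)}_\infty\le c_\theta\Lambda\nm{M-N}_\infty^\theta .
\end{equation}
\end{enumerate}
The last two are stated in the references for self-adjoint operators. The forms above follow by applying the odd extension of $g$ to the dilation $\bigl[\begin{smallmatrix}0&M\\M^\tp&0\end{smallmatrix}\bigr]$. We also use the standard fact that $M\mapsto\tr M^{p/2}$ is convex on positive semidefinite matrices for $p\ge2$ and concave for $p\le2$.

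\section{Iterative solution for $p>2$}\label{sec:iter}

Throughout this section, $2<p<\infty$ and $\eta\coloneqq1/(48p)$.

\subsection{Remainder estimates}

The convex function $f(R)=\frac1p\nm{R}_p^p$ has gradient $R\pw{p-1}$. We compare its first-order remainder with a quadratic form:
\begin{align*}
D(R,\Delta)&\coloneqq f(R+\Delta)-f(R)-\langle R\pw{p-1},\Delta\rangle,\\
q(R,\Delta)&\coloneqq\tfrac12\tr\bigl(\Delta^\tp(RR^\tp)^{p/2-1}\Delta\bigr)+\tfrac12\tr\bigl(\Delta(R^\tp R)^{p/2-1}\Delta^\tp\bigr).
\end{align*}

\begin{lemma}[Two-sided estimate]\label{lem:rem}
For any matrices $R,\Delta$ of the same size,
\[
\frac14q(R,\Delta)+\frac{2^{1-p}}{p}\nm{\Delta}_p^p\le D(R,\Delta)\le12p\,q(R,\Delta)+2(2p)^{p-1}\nm{\Delta}_p^p .
\]
\end{lemma}

\begin{proof}
The convex function $\frac1p\tr M^{p/2}$ lies above its tangent at $R^\tp R$. Taking $M=(R+\Delta)^\tp(R+\Delta)$ gives $D(R,\Delta)\ge\frac12\tr(\Delta(R^\tp R)^{p/2-1}\Delta^\tp)$. Averaging this with the transposed inequality, we get $D\ge\frac12q$. By \eqref{eq:CM} with $M=R+\Delta/2$ and $N=\Delta/2$,
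\[
D(R,\Delta)\ge2D(R,\Delta/2)+2f(\Delta/2)\ge\tfrac14q(R,\Delta)+2f(\Delta/2),
\]
which is the lower bound.

Passing to dilations doubles $D$, $q$, and $\nm{\Delta}_p^p$. So for the upper bound we may assume that $R$ and $\Delta$ are symmetric, in which case $q(R,\Delta)=\tr(|R|^{p-2}\Delta^2)$. Let $S=R+\Delta$, and take eigenvalue decompositions $S=\sum_is_iu_iu_i^\tp$ and $R=\sum_jr_jv_jv_j^\tp$. Then
\begin{equation}\label{eq:DK}
u_i^\tp\Delta v_j=(s_i-r_j)\,u_i^\tp v_j .
\end{equation}
The numbers $(u_i^\tp v_j)^2$ form a doubly stochastic matrix, so
\[
D(R,\Delta)=\sum_{i,j}D(r_j,s_i-r_j)\,(u_i^\tp v_j)^2 .
\]
For scalars, Taylor's theorem gives $D(r,s-r)\le\frac{p-1}2(|s|^{p-2}+|r|^{p-2})(s-r)^2$. Hence, by \eqref{eq:DK},
\begin{equation}\label{eq:twoq}
D(R,\Delta)\le\tfrac p2\bigl(q(S,\Delta)+q(R,\Delta)\bigr).
\end{equation}

It remains to bound $q(S,\Delta)$. Fix $\tau>0$. Let $\Pi_S$, $\Pi_R$, $\Pi_\Delta$ be the spectral projectors of $S$, $R$, $\Delta$ for the eigenvalues of modulus greater than $\tau$, $(1-1/p)\tau$, $\tau/(2p)$ respectively. If $|s_i|>\tau$ and $|r_j|\le(1-1/p)\tau$, then $|s_i-r_j|\ge\tau/p$. So \eqref{eq:DK} gives, as in the $\sin\Theta$ theorem \cite{DK},
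\[
\nm{\Pi_S(I-\Pi_R)}_\F\le\frac p\tau\nm{\Pi_S\Delta}_\F .
\]
Now write
\[
\Pi_S\Delta=\Pi_S\Pi_R\Delta+\Pi_S(I-\Pi_R)\Delta\Pi_\Delta+\Pi_S(I-\Pi_R)\Delta(I-\Pi_\Delta).
\]
Since $\nm{\Delta(I-\Pi_\Delta)}_\infty\le\tau/(2p)$, the last term has Frobenius norm at most $\frac12\nm{\Pi_S\Delta}_\F$. Absorbing it into the left side and squaring,
\[
\nm{\Pi_S\Delta}_\F^2\le8\nm{\Pi_R\Delta}_\F^2+8\nm{\Delta\Pi_\Delta}_\F^2 .
\]
Integrate against $(p-2)\tau^{p-3}\,d\tau$ over $(0,\infty)$. As $(1-1/p)^{2-p}\le e$, we obtain
\[
q(S,\Delta)\le8e\,q(R,\Delta)+8(2p)^{p-2}\nm{\Delta}_p^p .
\]
Substituting into \eqref{eq:twoq} and using $8e+1\le24$ completes the proof.
\end{proof}

The lemma lets us compare remainders at unrelated matrices, even of different sizes.

\begin{corollary}[Comparison]\label{cor:comp}
If $q(R,\Delta)\le q(R',\Delta')$ and $\nm{\Delta}_p\le\nm{\Delta'}_p$, then
\[
D(R,\eta\Delta)\le\eta D(R',\Delta').
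\]
\end{corollary}

\begin{proof}
Apply the upper bound on the left and the lower bound on the right. We have $12p\eta=\frac14$, and $2(2p\eta)^{p-1}\le2^{1-p}/p$ because $2p\le12^{p-1}$.
\end{proof}

\subsection{Algorithm and convergence analysis}

Each pass of Algorithm~\ref{alg:main} requires the singular value decompositions of $R_k$, $P$, $Q$, and one block matrix. The matrix $\Gamma$ is a projected gradient, and it is read off the first of these.

\begin{algorithm}[htb]
\caption{Unconstrained generalized nearness in the Schatten $p$-norm, $2<p<\infty$}\label{alg:main}
\begin{algorithmic}[1]
\Require $A\in\R^{m\times n}$ and conformable $B$, $C$, $X_0$;
\State compute $B^\dagger$, $C^\dagger$, $\Pi_B=BB^\dagger$, $\Pi_C=C^\dagger C$;
\For{$k=0,1,2,\dots$}
\State compute $R_k=A-BX_kC$ and $\Gamma=\Pi_BR_k\pw{p-1}\Pi_C$;
\State compute $P=\Pi_B(R_kR_k^\tp)^{p/2-1}\Pi_B$ and $Q=\Pi_C(R_k^\tp R_k)^{p/2-1}\Pi_C$;
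\State compute the leading $m\times n$ block $N_{11}$ of
\[
N=\begin{bmatrix}-\Gamma&P^{\frac{p-1}{p-2}}\\Q^{\frac{p-1}{p-2}}&0\end{bmatrix}\pw{\frac1{p-1}};
\]
\State set $X_{k+1}=X_k-\eta B^\dagger N_{11}C^\dagger$;
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Uniform linear convergence]\label{thm:conv}
Let $2<p<\infty$. For any $A,B,C,X_0$, the residuals in Algorithm~\ref{alg:main} satisfy
\begin{equation}\label{eq:rate}
\nm{R_{k+1}}_p^p-\opt^p\le\Bigl(1-\frac1{(48p)^2}\Bigr)\bigl(\nm{R_k}_p^p-\opt^p\bigr).
\end{equation}
They converge to the unique optimal residual $R_*$ of \eqref{eq:U}, and $\nm{R_k-R_*}_p^p\le2^{p-1}(\nm{R_k}_p^p-\opt^p)$. If $X_0=B^\dagger AC^\dagger$, then $X_k$ is an $\eps$-solution whenever $k\ge(48p)^2(p+\log(1/\eps))$.
\end{theorem}

\begin{proof}
Let $\mathbb V=\{\Delta:\Delta=\Pi_B\Delta\Pi_C\}$, which is the space of all matrices $BXC$. Fix $k$ and write $R=R_k$. Define the $(m+n)\times(n+m)$ matrices
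\[
R'=\begin{bmatrix}0&P^{\frac1{p-2}}\\Q^{\frac1{p-2}}&0\end{bmatrix},\qquad
\iota(\Delta)=\begin{bmatrix}\Delta&0\\0&0\end{bmatrix}.
\]
Then $(R'R'^\tp)^{p/2-1}=\diag(P,Q)$ and $(R'^\tp R')^{p/2-1}=\diag(Q,P)$. Hence
\begin{equation}\label{eq:same}
q(R,\Delta)=\tfrac12\nm{P^{1/2}\Delta}_\F^2+\tfrac12\nm{\Delta Q^{1/2}}_\F^2=q(R',\iota(\Delta))\qquad\text{for all }\Delta\in\mathbb V .
\end{equation}
Consider the convex function
\[
\psi(\Delta')=\langle\iota(\Gamma),\Delta'\rangle+D(R',\Delta'),
\]
in which all four blocks of $\Delta'$ are free. Its gradient vanishes when $(R'+\Delta')\pw{p-1}=(R')\pw{p-1}-\iota(\Gamma)$. So $\psi$ is minimized at $\Delta'\coloneqq N-R'$, whose leading block is $N_{11}$.

Let $\Delta=\Pi_BN_{11}\Pi_C\in\mathbb V$, so that $R_{k+1}=R+\eta\Delta$. Clearly $\nm{\Delta}_p\le\nm{\Delta'}_p$. The weights in $q(R',\cdot\,)$ are block diagonal, and so \eqref{eq:same} gives
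\[
q(R,\Delta)\le\tfrac12\nm{P^{1/2}N_{11}}_\F^2+\tfrac12\nm{N_{11}Q^{1/2}}_\F^2\le q(R',\Delta').
\]
By Corollary~\ref{cor:comp},
\[
f(R_{k+1})-f(R)=\eta\langle\Gamma,N_{11}\rangle+D(R,\eta\Delta)\le\eta\,\psi(\Delta').
\]
Next let $R_*$ be an optimal residual and $\Delta_*=R_*-R\in\mathbb V$. By \eqref{eq:same}, the corollary also applies with the roles of $R$ and $R'$ exchanged:
\[
\psi(\Delta')\le\psi\bigl(\eta\,\iota(\Delta_*)\bigr)\le\eta\langle\Gamma,\Delta_*\rangle+\eta D(R,\Delta_*)=\eta\bigl(f(R_*)-f(R)\bigr).
\]
The last two displays give \eqref{eq:rate}.

Since $R_*\pw{p-1}$ is orthogonal to $\mathbb V$, any feasible residual $R$ has $f(R)-f(R_*)=D(R_*,R-R_*)$. The lower bound in Lemma~\ref{lem:rem} then gives both uniqueness and the estimate for $\nm{R_k-R_*}_p$. Finally, if $X_0=B^\dagger AC^\dagger$, then $R_0=R_*-\Pi_BR_*\Pi_C$, so $\nm{R_0}_p\le2\opt$. For the stated $k$, the gap is at most $2^pe^{-p}\eps\opt^p\le\eps\opt^p$.
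\end{proof}

Two variants reduce to \eqref{eq:U} and inherit this rate. A consistent one-sided constraint $XG=H$, such as a prescribed eigenpair, is removed by writing $X=HG^\dagger+Z(I-GG^\dagger)$. The affine term $Dxe^\tp$ of \cite{WLL}, with $D$ nonsingular and $e\ne0$, is removed by multiplying $A$ and $C$ on the right by $I-ee^\tp/e^\tp e$.

\section{Multiterm equations as nearness problems}\label{sec:sim}

We now border the unknown corner by a diagonal matrix with widely separated entries. This makes the off-diagonal blocks of the corner almost free when $p<2$, and very expensive when $p>2$. Either effect can be used to solve a multiterm equation. Write $\bar p=\max(p,2)$.

\begin{proposition}[Simulation]\label{prop:sim}
For each $p\in[1,\infty)\setminus\{2\}$ there is a $c>0$ with the following property. Let $K\ge2$ and $0<\delta\le\frac12$. Let $S_1,T_1,\dots,S_K,T_K,E\in\R^{s\times s}$ have spectral norm at most $1$. Suppose that
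\begin{equation}\label{eq:multi}
\mathcal L(Z)\coloneqq S_1ZT_1+\dots+S_KZT_K=E
\end{equation}
has a solution $Z_*$ with $\nm{Z_*}_{\bar p}\le s^{1/\bar p}/\delta$, and set $\eps=(\delta/K)^{cK^2}$. Then there is an explicit $\eps$-scaled instance of order $2K^2s$, of \eqref{eq:U} if $p<2$ and of \eqref{eq:P} if $p>2$, such that:
\begin{enumerate}[\upshape(i)]
\item\label{it:res} the leading $s\times s$ block $Z$ of every $\eps$-solution satisfies $\nm{\mathcal L(Z)-E}_1\le\delta s$;
\item\label{it:blocks} one $s\times s$ block of the data equals $E$, and each of the others is a multiple of $I$, an $S_k$, or a $T_k$, by a scalar that depends only on $p,K,\delta$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $L=K^2$ and $t=(K/\delta)^{c'}$, where $c'=c'(p)$ is large. For $l=1,\dots,L$, set
\[
u_l=t^{4(l-1)/|p-2|},\qquad w_l=u_l^{(2-p)/4}.
\]
Thus $w_l=t^{l-1}$ if $p<2$ and $w_l=t^{1-l}$ if $p>2$. Let $U=\diag(u_lI_s)$ and $W=\diag(w_lI_s)$. For an $L\times L$ block matrix $Y$ with blocks $Y_{kl}\in\R^{s\times s}$, define the convex function
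\[
\varphi(Y)=\biggl\lVert\begin{bmatrix}WYW&U\\U&0\end{bmatrix}\biggr\rVert_p^p-2\nm{U}_p^p .
\]

\emph{Estimates for $\varphi$.} Let $R$ be the matrix inside the first norm. Compare $\tr M^{p/2}$ at $M=R^\tp R$ and at $M=RR^\tp$ with its tangent at $\diag(U^2,U^2)$. Since $U^{p-2}=W^{-4}$, we get
\begin{align}
\varphi(Y)&\le\tfrac p2\min\bigl\{\nm{WYW^{-1}}_\F^2,\nm{W^{-1}YW}_\F^2\bigr\}&&\text{if }p<2,\label{eq:cheap}\\
\varphi(Y)&\ge\tfrac p2\max\bigl\{\nm{WYW^{-1}}_\F^2,\nm{W^{-1}YW}_\F^2\bigr\}&&\text{if }p>2.\label{eq:dear}
\end{align}
The function $\varphi$ is invariant under conjugation by the matrices $\diag(\pm I_s)$. Averaging over these, and then taking a singular value decomposition of each $Y_{ll}$, gives
\begin{equation}\label{eq:pinch}
\varphi(Y)\ge\varphi\bigl(\diag(Y_{11},\dots,Y_{LL})\bigr)=\sum_{l=1}^L\sum_{i=1}^su_l^p\,h\bigl(u_l^{-p/2}\sigma_i(Y_{ll})\bigr),
\end{equation}
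where $h(x)=\bigl\lVert\bigl[\begin{smallmatrix}x&1\\1&0\end{smallmatrix}\bigr]\bigr\rVert_p^p-2$. Explicitly, $h(2\sinh\theta)=2\cosh p\theta-2$. So $h(x)\ge\sqrt{x^2+4}-2$ for all $p\ge1$, and $h(x)=O(x^2+x^p)$ for $p>2$. For $u\ge1$ and $\sigma\ge0$, it follows that
\begin{equation}\label{eq:h}
u^ph(u^{-p/2}\sigma)\ge\frac{\sigma^2}{\sigma+4}\ge\frac{\min(\sigma,\sigma^2)}5,
\qquad
u^ph(u^{-p/2}\sigma)=O(\sigma^2+\sigma^p)\ \text{ if }p>2 .
\end{equation}
In particular, $\varphi\ge0$.

In both constructions below, $\nm{A-BXC}_p^p=2\nm{U}_p^p+\varphi(Y)$ for a matrix $Y$ that depends on $X$. Having chosen $c'$, choose $c$ so large that $(1+\eps)^p\le2$ and $2((1+\eps)^p-1)\nm{U}_p^p\le s/t^2$. If $Y$ comes from an $\eps$-solution and $Y_*$ from any feasible point, then
\begin{equation}\label{eq:near}
\varphi(Y)\le2\varphi(Y_*)+s/t^2 .
\end{equation}
Let $(a_l,b_l)$, $l=2,\dots,L$, list the following pairs of vectors in $\R^K$:
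\[
(e_i,e_j)\ \text{ for }i\ne j,\qquad(e_1+e_k,\,e_1-e_k)\ \text{ for }k\ge2 .
\]
The matrices $a_lb_l^\tp$ form a basis of the traceless $K\times K$ matrices.

\emph{The case $p<2$.} The unknown $X$ has $K\times K$ blocks. Define the auxiliary matrices
\[
F_1=[S_1,\dots,S_K],\quad G_1=[T_1;\dots;T_K],\quad F_l=a_l^\tp\otimes I_s,\quad G_l=b_l\otimes I_s\quad(l\ge2),
\]
and $F=[F_1;\dots;F_L]$, $G=[G_1,\dots,G_L]$, $H=\diag(E,0,\dots,0)$. The instance of \eqref{eq:U} is
\[
A=\begin{bmatrix}H&U\\U&0\end{bmatrix},\qquad B=\begin{bmatrix}WF\\0\end{bmatrix},\qquad C=\begin{bmatrix}GW&0\end{bmatrix}.
\]
Since $w_1=1$, we have $Y=H-FXG$.

For $X=I_K\otimes Z_*$, the corresponding $Y_*$ has zero diagonal blocks, and its other blocks have Frobenius norm at most $K\nm{Z_*}_\F$. Split $Y_*=Y'+Y''$ into its upper and lower block triangular parts. By convexity and \eqref{eq:cheap},
\[
\varphi(Y_*)\le\tfrac12\varphi(2Y')+\tfrac12\varphi(2Y'')\le2t^{-2}\nm{Y_*}_\F^2\le\frac{2K^6s}{\delta^2t^2}.
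\]
By \eqref{eq:near}, an $\eps$-solution has $\varphi(Y)\le5K^6s/(\delta t)^2$. Every $\sigma\ge0$ satisfies $\sigma\le1/t+t\min(\sigma,\sigma^2)$, so \eqref{eq:pinch} and \eqref{eq:h} give
\[
\sum_{l}\nm{Y_{ll}}_1\le\frac{Ls}t+5t\varphi(Y)\le\frac{26K^6s}{\delta^2t}.
\]
Up to sign, the blocks $Y_{ll}$ are $F_1XG_1-E$, the $X_{ij}$ with $i\ne j$, and the $X_{11}-X_{1k}+X_{k1}-X_{kk}$ with $k\ge2$. Moreover,
\[
\mathcal L(X_{11})-E=(F_1XG_1-E)-\sum_{i\ne j}S_iX_{ij}T_j+\sum_{k\ge2}S_k(X_{11}-X_{kk})T_k .
\]
Hence $\nm{\mathcal L(X_{11})-E}_1\le2\sum_l\nm{Y_{ll}}_1$, which is at most $\delta s$ for large $c'$.

\emph{The case $p>2$.} The unknown $X$ now has $L\times L$ blocks. Let
\[
F_1=[S_1;\dots;S_K],\quad G_1=[T_1,\dots,T_K],\quad F_l=a_l\otimes I_s,\quad G_l=b_l^\tp\otimes I_s\quad(l\ge2).
\]
The instance of \eqref{eq:P} has $F=[F_1,\dots,F_L]$, $G=[G_1;\dots;G_L]$, $H=\diag(E,0,\dots,0)\in\R^{Ks\times Ks}$, and
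\[
A=\begin{bmatrix}0&U\\U&0\end{bmatrix},\qquad B=\begin{bmatrix}-W\\0\end{bmatrix},\qquad C=\begin{bmatrix}W&0\end{bmatrix}.
\]
Here $Y=X$. The diagonal blocks of $H-F_1Z_*G_1$ sum to zero, so this matrix equals $\sum_{l\ge2}a_lb_l^\tp\otimes X_l$ for some $X_l$. Comparing blocks shows that each $X_l$ is a signed sum of at most two matrices $S_iZ_*T_j$. Thus $Y_*=\diag(Z_*,X_2,\dots,X_L)$ is feasible, and its blocks have Schatten $p$-norm at most $2s^{1/p}/\delta$. By the equality in \eqref{eq:pinch} and by \eqref{eq:h}, $\varphi(Y_*)=O(K^2s/\delta^p)$. For an $\eps$-solution, \eqref{eq:dear} and \eqref{eq:near} therefore give
\[
t^2\sum_{k\ne l}\nm{X_{kl}}_\F^2\le2\varphi(X)=O(K^2s/\delta^p).
\]
Now sum the diagonal blocks on both sides of $\sum_{k,l}F_kX_{kl}G_l=H$. The term $k=l=1$ contributes $\mathcal L(X_{11})$, and the terms $k=l\ge2$ contribute zero. Hence
\[
\nm{\mathcal L(X_{11})-E}_1\le K\sum_{k\ne l}\nm{X_{kl}}_1\le K^3\sqrt s\,\Bigl(\sum_{k\ne l}\nm{X_{kl}}_\F^2\Bigr)^{1/2}=O\Bigl(\frac{K^4s}{\delta^{p/2}t}\Bigr),
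\]
which is at most $\delta s$ for large $c'$.

This proves \ref{it:res}. Pad the data with zeros to order $n=2Ls$; then \ref{it:blocks} holds by construction. In both cases $\opt^p\ge2\nm{U}_p^p\ge n$. The matrices $F$ and $G$ have rank $Ks$ and contain a permutation matrix of order $Ks$ as a submatrix, so their pseudoinverses have norm at most $1$. All the norms in the definition of a scaled instance are therefore $t^{O(L)}$, and the instance is $\eps$-scaled for large $c$.
\end{proof}

\section{Norm dependence of the convergence rate}\label{sec:rate}

Consider an instance of order $n$. A \emph{spectral program} of length $\ell$ and range $\Lambda\ge2$ is a list of $\ell$ matrices, each of spectral norm at most $\Lambda$, in which every member is one of the following:
\begin{enumerate}[\upshape(a)]
\item a data matrix, or a constant $M_0\otimes I_n$ with $M_0$ a real matrix of any size;
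\item the sum or product of two earlier members, or the transpose of one;
\item $g(M)$ for an earlier member $M$ and a $\Lambda$-Lipschitz function $g$ with $g(0)=0$.
\end{enumerate}
The last member is the output. Products with constants provide scalar multiples, and let a program assemble and take apart matrices with $n\times n$ blocks. Inverses are covered by (c): if $\nm{M^\dagger}_\infty\le\sqrt\Lambda$, then $M^\dagger=g(M)^\tp$ with $g(x)=\min(\Lambda x,1/x)$.

The program, including its constants and functions, may depend on the instance in any way. Line searches, adaptive parameters, and branching are therefore free. The model does not allow entrywise operations, or the use of singular vectors other than through (c).

We first check that a slight modification of Algorithm~\ref{alg:main} belongs to this model.

\begin{proposition}[Short programs]\label{prop:upper}
Let $2\le p<\infty$. For every $\eps$-scaled instance of \eqref{eq:U}, some spectral program with $\ell+\log\Lambda=O(\log(1/\eps))$ outputs an $\eps$-solution.
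\end{proposition}

\begin{proof}
The pseudoinverses $B^\dagger,C^\dagger$ are available as above, which settles $p=2$. Let $p>2$. A pass of Algorithm~\ref{alg:main} consists of a bounded number of operations of types (a) and (b) and powers $M\pw{\alpha}$, and it satisfies $\nm{N}_\infty\le2\nm{R_k}_\infty$. For $\alpha<1$, replace $x^\alpha$ by $\min(x^\alpha,\zeta^{\alpha-1}x)$, where $0<\zeta\le1$. This function is $\zeta^{-1}$-Lipschitz and differs from $x^\alpha$ by at most $\zeta^\alpha$.

Suppose the current residual has spectral norm at most $\rho\ge2$. The matrices leading from it to $N$, in the exact or the modified pass, then have norm $\rho^{O(1)}$, and we make each function constant beyond this bound. By \eqref{eq:AP}, each exact operation is H\"older continuous on these matrices, with a fixed exponent and constant $\rho^{O(1)}$. So for some $\theta=\theta(p)>0$, the modification changes the next residual by at most $\rho^{O(1)}\zeta^\theta$ in spectral norm. It changes the $p$th power of the objective by at most $n\rho^{O(1)}\zeta^\theta$.

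Run $k=\lceil\eta^{-2}\log(2\eps^{-2p-1})\rceil$ modified passes from $X_0=0$, and set $\rho=2^k/\eps$. Choose $\zeta=\eps^{O(1)}$ so that the two changes are at most $1$ and $\frac12\eta^2\eps^{p+1}n$ respectively. By induction, $\nm{R_j}_\infty\le2^j/\eps\le\rho$ for $j\le k$. Since $\nm{R_0}_p^p\le n\eps^{-p}\le\eps^{-2p}\opt^p$, it follows from \eqref{eq:rate} that
\[
\nm{R_k}_p^p-\opt^p\le\tfrac12\eps\opt^p+\tfrac12\eps^{p+1}n\le\eps\opt^p .
\]
The length is $O(k)$, and all norms and Lipschitz constants are $\eps^{-O(1)}$.
\end{proof}

For the lower bound, we make the nearness problem compute a Walsh--Hadamard transform of all sign vectors at once. Placing all of them in one instance is what allows the program to depend on that instance.

\begin{theorem}[No uniform linear rate]\label{thm:lower}
Consider \eqref{eq:U} with $1\le p<2$, or \eqref{eq:P} with $p\in[1,\infty)\setminus\{2\}$. There is a $c=c(p)>0$ such that, for every sufficiently small $\eps$, some $\eps$-scaled instance has the following property. Every spectral program that outputs an $\eps$-solution satisfies
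\[
\ell\log\Lambda\ge\eps^{-c}.
\]
\end{theorem}

\begin{proof}
Problem \eqref{eq:U} is the case $F=G=H=0$ of \eqref{eq:P}, so it suffices to treat the two cases in Proposition~\ref{prop:sim}. Let $d\ge\max(6,p)$ be an integer, $\nu=2^d$, and $\Xi=\{\pm1\}^\nu$. Expectations are over uniform $\xi\in\Xi$.

\emph{The instance.} On $\R^\nu=(\R^2)^{\otimes d}$, let $J_j$ and $V_j$ act on the $j$th factor as $\bigl[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\bigr]$ and $\bigl[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\bigr]$ respectively. The map $Z\mapsto J_jZV_j$ is orthogonal and skew-adjoint, so
\[
\Psi_j(Z)=\frac{Z+J_jZV_j}{\sqrt2}
\]
is an orthogonal map on $\R^{\nu\times\nu}$. It preserves diagonal matrices, and acts on their diagonals as $\frac1{\sqrt2}\bigl[\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\bigr]$ in the $j$th factor. Define
\[
Z_0^*(\xi)=\diag(\xi),\qquad Z_j^*(\xi)=\Psi_j\bigl(Z_{j-1}^*(\xi)\bigr),\quad j=1,\dots,d.
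\]
Then $Z_j^*(\xi)=\diag(O_j\xi)$ with $O_j$ orthogonal, and all entries of $O_d$ are $\pm\nu^{-1/2}$. With blocks indexed by $0,\dots,d$, set
\[
S=\sum_{j=1}^de_je_{j-1}^\tp\otimes I_\nu,\qquad J=\sum_{j=1}^de_je_{j-1}^\tp\otimes J_j,\qquad V=\sum_{j=1}^de_{j-1}e_j^\tp\otimes V_j .
\]
The matrix $Z_*(\xi)=\diag(Z_0^*(\xi),\dots,Z_d^*(\xi))$ solves the three-term equation
\begin{equation}\label{eq:WH}
Z-\tfrac1{\sqrt2}SZS^\tp-\tfrac1{\sqrt2}JZV=E(\xi)\coloneqq\diag\bigl(\diag(\xi),0,\dots,0\bigr).
\end{equation}

Call a matrix \emph{decomposable} if it has the form $M=\sum_{\xi\in\Xi}M(\xi)\otimes e_\xi e_\xi^\tp$. Let $E$ and $Z_*$ be the decomposable matrices with components $E(\xi)$ and $Z_*(\xi)$, and tensor the coefficients of \eqref{eq:WH} with $I_{|\Xi|}$. This gives an equation \eqref{eq:multi} with $K=3$ and $s=(d+1)\nu|\Xi|$. Khintchine's inequality gives $\Ex|(O_j\xi)_i|^{\bar p}\le\bar p^{\,\bar p/2}$, so $\nm{Z_*}_{\bar p}\le\sqrt{\bar p}\,s^{1/\bar p}$. We apply Proposition~\ref{prop:sim} with $\delta=1/(4d(d+1))$, and denote the resulting accuracy by $\eps_d=d^{-O(1)}$.

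Take a spectral program that outputs an $\eps_d$-solution of this instance. We claim that $\ell\log\Lambda\ge c_1d$ for an absolute constant $c_1>0$. We may assume that $\Lambda\le2^d$.

\emph{Short programs have small sensitivity.} By Proposition~\ref{prop:sim}\ref{it:blocks}, the data are decomposable. So are the constants, and every operation acts componentwise. Thus every member of the program is decomposable. Let $\xi^{(i)}$ be $\xi$ with its $i$th sign reversed, and define
\[
\sens(M)=\max_{\xi,i}\;\nm{M(\xi)-M(\xi^{(i)})}_{4/3}.
\]
This is $0$ for constants and at most $2$ for the data. Transposes preserve it. A sum, a product, or a function $g$ multiplies the largest value so far by at most $2$, $2\Lambda$, or $c_0\Lambda$ respectively, the last by \eqref{eq:PS}. Hence the leading $s\times s$ block $Z$ of the output has $\sens(Z)\le(c_0\Lambda)^\ell$.

Let $Z_0(\xi),\dots,Z_d(\xi)$ be the diagonal blocks of $Z(\xi)$. We have $Z_d^*(\xi)=\sum_i\xi_iW_i$, where $W_i=\diag(O_de_i)$ and $\nm{W_i}_4=\nu^{-1/4}$. By H\"older's inequality,
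\begin{equation}\label{eq:small}
\Ex\langle Z_d,Z_d^*\rangle=\frac12\sum_{i=1}^\nu\Ex\,\xi_i\bigl\langle Z_d(\xi)-Z_d(\xi^{(i)}),W_i\bigr\rangle\le\frac12(c_0\Lambda)^\ell\nu^{3/4}.
\end{equation}

\emph{Accurate solutions have large correlation.} The diagonal blocks of the residual of \eqref{eq:WH} are $N_0=Z_0-\diag(\xi)$ and $N_j=Z_j-\Psi_j(Z_{j-1})$. Passing to diagonal blocks does not increase the nuclear norm, so Proposition~\ref{prop:sim}\ref{it:res} gives
\[
\Ex\sum_{j=0}^d\nm{N_j}_1\le\delta(d+1)\nu=\frac\nu{4d}.
\]
Since each $\Psi_j$ is orthogonal, $\langle Z_j,Z_j^*\rangle=\langle Z_{j-1},Z_{j-1}^*\rangle+\langle N_j,Z_j^*\rangle$. Therefore
\[
\langle Z_d,Z_d^*\rangle=\nu+\sum_{j=0}^d\langle N_j,Z_j^*\rangle .
\]
Call $\xi$ good if $\nm{Z_j^*(\xi)}_\infty\le d$ for all $j$. By Hoeffding's inequality, the remaining $\xi$ have probability at most $2(d+1)2^de^{-d^2/2}\le2^{-d}/8$. For these we use $|\langle Z_d,Z_d^*\rangle|\le\nm{Z_d}_\F\nm{Z_d^*}_\F\le\Lambda\nu\le2^d\nu$. For good $\xi$ we use $|\langle N_j,Z_j^*\rangle|\le d\nm{N_j}_1$. Altogether,
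\[
\Ex\langle Z_d,Z_d^*\rangle\ge\frac78\nu-\frac14\nu-\frac18\nu=\frac\nu2 .
\]

Comparing with \eqref{eq:small} gives $(c_0\Lambda)^\ell\ge2^{d/4}$, which proves the claim since $\Lambda\ge2$. Given a small $\eps$, take the largest $d$ with $\eps_d\ge\eps$. The instance is then $\eps$-scaled, every $\eps$-solution is an $\eps_d$-solution, and $c_1d\ge\eps^{-c}$ for a suitable $c>0$.
\end{proof}

For example, consider $k$ steps of \cite[Algorithm~3]{WLL} on an $\eps$-scaled instance of \eqref{eq:U}, started at zero and with any penalty parameter. Each step multiplies by $B$, $C$, and their pseudoinverses, and applies a $1$-Lipschitz function of singular values. This is a spectral program with $\ell=O(k)$ and $\log\Lambda=O(k+\log(1/\eps))$. So for $p<2$ it needs a positive power of $1/\eps$ steps in the worst case.

\section{Sparse linear systems as nearness problems}\label{sec:sparse}

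The instances in Theorem~\ref{thm:lower} have enormous order. We now apply Proposition~\ref{prop:sim} to equations of small order that contain an arbitrary sparse system. Arithmetic operations, comparisons, and real powers are counted at unit cost.

A \emph{recurrence} for a linear map $\Phi$ on square matrices is a sequence $Z_0,Z_1,\dots,Z_J=\Phi(Z_0)$ in which each $Z_j$, $j\ge1$, is a sum of terms $SZ_iT$ with $i<j$. The coefficients $S,T$ are fixed matrices with entries in $[-1,1]$. The \emph{cost} is the total number of terms. Costs add under composition, and they add up to two extra terms under addition.

Let $d\ge1$, $m=2^d$, and $\nu=m^d$. We index rows and columns by $\mathcal I=\{-m,\dots,2m\}^d$, which has size $\bar\nu\le4^d\nu$. Let $\mathcal I_0=\{0,\dots,m-1\}^d$. We identify $\R^{\nu^2}$ with the matrices supported on $\mathcal I_0\times\mathcal I_0$, and extend maps on this space by zero.

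The next lemma extracts many independent scalar products from a few matrix products. It uses the fact that a sphere contains no three collinear points, as in the constructions of Behrend \cite{Behrend} and Ruzsa and Szemer\'edi \cite{RS}. Strassen \cite{Strassen} obtained an approximate form of such an extraction.

\begin{lemma}[Entrywise products]\label{lem:had}
Let $W$ be supported on $\mathcal I_0\times\mathcal I_0$, with entries in $[-1,1]$. The entrywise product $Z\mapsto W\circ Z$ has an explicit recurrence of cost $2^{O(d)}$.
\end{lemma}

\begin{proof}
Let $\mathcal P_{j,r}$ keep the entries $z_{uv}$ with $\sum_{i\le j}(u_i-v_i)^2=r$ and set the others to zero. Let $\Pi_{j,a}$ be the diagonal projector onto the indices with $u_j=a$. Then $\mathcal P_{0,0}$ is the identity, $\mathcal P_{0,r}=0$ for $r\ne0$, and
\[
\mathcal P_{j,r}(Z)=\sum_{a,b}\Pi_{j,a}\,\mathcal P_{j-1,\,r-(a-b)^2}(Z)\,\Pi_{j,b}.
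\]
Only $0\le r\le9dm^2$ occurs, so each $\mathcal P_r\coloneqq\mathcal P_{d,r}$ has cost $2^{O(d)}$.

Write $|\cdot|$ for Euclidean length. If $|u-y|^2=r$, set $(U_r)_{uy}=1$ and $(V_r)_{yu}=w_{u,2u-y}$, where $w$ vanishes outside $\mathcal I_0\times\mathcal I_0$. Set the other entries of $U_r$ and $V_r$ to zero. We claim that
\[
W\circ Z=\sum_{r=0}^{dm^2}\mathcal P_r\Bigl(U_r\,\mathcal P_{4r}\bigl(V_r\,\mathcal P_r(Z)\bigr)\Bigr).
\]
The $(u,v)$ entry of the $r$th summand is the sum of $w_{u',2u'-y}\,z_{u'v}$ over all $y,u'\in\mathcal I$ with
\[
|u-v|^2=|u-y|^2=|u'-v|^2=|u'-y|^2=r,\qquad|y-v|^2=4r .
\]
Equality in the triangle inequality forces $u=u'=(y+v)/2$. If $w_{uv}\ne0$, then $y=2u-v$ does lie in $\mathcal I$. So the entry is $w_{uv}z_{uv}$ when $|u-v|^2=r$, and zero otherwise.
\end{proof}

\begin{lemma}[Sparse maps]\label{lem:sparse}
Let $M\in\R^{\nu^2\times\nu^2}$ have at most $\nu^2$ nonzero entries, all in $[-1,1]$. Then $M$ has a recurrence of cost $2^{O(d)}$, which can be written down in $2^{O(d)}\nu^2$ operations.
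\end{lemma}

\begin{proof}
The positions in $\mathcal I_0\times\mathcal I_0$ are strings of $k=2d^2$ bits. Flipping a given bit is left or right multiplication by a permutation matrix. By the Bene\v s network \cite{Benes,Waksman}, every permutation of $\{0,1\}^k$ is a product of $2k-1$ permutations that each exchange some pairs of strings differing in one given bit, and the factors can be found in $O(k2^k)$ operations. Each factor has the form $Z\mapsto W\circ Z+W'\circ\operatorname{flip}(Z)$ with zero--one matrices $W,W'$. Call a matrix \emph{monomial} if its entries lie in $[-1,1]$ and it has at most one nonzero entry in each row and column. By Lemma~\ref{lem:had}, every monomial matrix of order $\nu^2$ has cost $2^{O(d)}$.

Number the nonzero entries of $M$, and write $M=\Gamma_1^\tp\Delta\Gamma_2$. Here $\Delta$ is the diagonal matrix of these entries, while $(\Gamma_1x)_e=x_i$ and $(\Gamma_2x)_e=x_j$ if the $e$th entry lies in position $(i,j)$. Unused rows are zero. Each $\Gamma_i$ makes copies of coordinates. A monomial matrix places the first copy of each required coordinate. A matrix of the form $I+\text{monomial}$ then doubles the number of copies, or fills all remaining positions, for every coordinate at once. After $k$ such rounds all copies are in place. So $M$ is a product of $O(d^2)$ matrices that are monomial or identity plus monomial.
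\end{proof}

\begin{theorem}[Reduction from sparse systems]\label{thm:sparse}
Consider \eqref{eq:U} with $1\le p<2$, or \eqref{eq:P} with $p\in[1,\infty)\setminus\{2\}$. Let $\alpha\ge2$ and $\beta\ge0$. Suppose an algorithm finds an $\eps$-solution of every $\eps$-scaled instance of order $n$ in $O(n^\alpha\log^\beta(1/\eps))$ operations. Then, given a nonsingular matrix $M$ with $N$ nonzero entries, an upper bound $\kappa$ on its condition number, a vector $b$, and $0<\eps_0\le\frac12$, one can find an $x$ with $\nm{Mx-b}_2\le\eps_0\nm{b}_2$ in
\[
N^{\alpha/2+o(1)}\log^\beta(\kappa/\eps_0)
\]
operations.
\end{theorem}

\begin{proof}
Scale the system so that $\nm{b}_2=1$ and the largest entry of $M$ has modulus $1$. Then $\nm{M^{-1}b}_2\le\kappa$. Take the least $d\ge1$ with $\nu^2=4^{d^2}\ge N$. Then $2^{O(d)}=N^{o(1)}$ and $\bar\nu=N^{1/2+o(1)}$. Pad $M$ and $b$ with zeros, regard $b$ as a matrix, and let $Z_0,\dots,Z_J$ be the recurrence in Lemma~\ref{lem:sparse}.

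Let $Z$ be an unknown matrix with blocks $Z_{ij}\in\R^{\bar\nu\times\bar\nu}$, $0\le i,j\le J$. We form one block diagonal equation. Its $0$th block is $Z_{JJ}=b$. For $j\ge1$, its $j$th block is $Z_{jj}-\sum SZ_{ii}T=0$, the $j$th line of the recurrence. Every term has the form $(e_je_i^\tp\otimes S)Z(e_ie_j^\tp\otimes T)$. Divide each left and right coefficient by $\bar\nu$, and the right side by $\bar\nu^2$. The result is an equation \eqref{eq:multi} with $J<K=N^{o(1)}$ and $s=N^{1/2+o(1)}$.

Each line of the recurrence multiplies the largest Frobenius norm so far by at most $K\bar\nu^2$. Let $\Theta=(2K\bar\nu^2)^K$, so that $\log\Theta=N^{o(1)}$. Running the recurrence from $M^{-1}b$ gives a block diagonal solution $Z_*$ with $\nm{Z_*}_{\bar p}\le\nm{Z_*}_\F\le\kappa\Theta$. Conversely, if $\nm{\mathcal L(Z)-E}_1\le\delta s$, then each unscaled block equation holds up to $\delta s\bar\nu^2$ in the Frobenius norm. Propagating these errors through the recurrence, the vector $x$ read from $Z_{00}$ satisfies
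\[
\nm{Mx-b}_2\le\delta s\bar\nu^2\Theta .
\]
Apply Proposition~\ref{prop:sim} with $\delta=\eps_0/(\kappa s\bar\nu^2\Theta)$. The instance has order $n=2K^2s=N^{1/2+o(1)}$ and can be written down in $N^{1+o(1)}$ operations. Its accuracy satisfies
\[
\log(1/\eps)=O\bigl(K^2\log(K/\delta)\bigr)=N^{o(1)}\log(\kappa/\eps_0).
\]
One call to the assumed algorithm gives $x$.
\end{proof}

\section{Conclusion}

For $2<p<\infty$, the unconstrained generalized nearness problem can be solved with $O(\log(1/\eps))$ singular value decompositions, whatever the data. The lack of strong convexity therefore does not prevent linear convergence. For $1\le p<2$, the same problem simulates multiterm matrix equations. As a result, spectral programs of moderate range have no uniform linear rate, and any algorithm with cost $n^\alpha\operatorname{polylog}(1/\eps)$, $\alpha<4$, would solve polynomially conditioned sparse systems in subquadratic time. A product constraint has the same consequences for every finite $p\ne2$.

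We have not optimized the step size or tested Algorithm~\ref{alg:main} numerically. Its best possible dependence on $p$ remains open, as does the optimal exponent $c(p)$ in Theorem~\ref{thm:lower}.

\end{document}
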